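# A Sharp Lower Bound on Deviation Probabilities in Discrete-time Mean-field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saldi showed that the rate function $J_T$ of a discrete-time mean-field game dominates the rate function $V_T$ of the system in which agents are resampled at every step. In this paper, we determine how large the gap can be for two classes of dynamics. For standard Gaussian noise and a drift whose range has diameter at most $D$, we prove that $J_T\le C_*V_T$ with $C_*=e^{D^2/8}/E[\operatorname{sech}(DZ/2)]$, where $Z$ is standard normal. For transition probabilities whose log-likelihood ratios have oscillation at most $D$, the same holds with $C_*=\cosh^2(D/4)$. In both classes, for every $C>C_*$, an event of the empirical measure flow up to time $T$ that has probability $p$ under resampling has probability at least $K^{-T}p^C$ in the game. The constant $K$ depends only on $C$ and $D$, and not on the number of agents or the dimension. One-dimensional games show that both bounds fail for every $C<C_*$.

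## 1. Introduction

This paper asks how far a comparison of two large deviations principles (LDPs), due to Saldi [1], can be improved. The first LDP concerns the empirical state-action measures of $N$ agents who all use a mean-field equilibrium policy. The second concerns a particle system with the same infinite-population limit, in which each particle takes its next step from the position of a randomly chosen member of the population.

The first LDP, with rate function $J_T$, is the main result of [1]; see also Fischer [4]. The resampled system was studied by Del Moral and Guionnet [3] and by Dawson and Del Moral [2], who obtained an explicit rate function $V_T$. Confirming a suggestion in [2], Propositions 1 and 2 of [1] show that the game has the larger rate function. They do not say how much larger it can be. Since $J_T$ is the value of a variational problem, an upper bound in terms of $V_T$ is also a way to estimate it.

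We find the largest possible value of $J_T/V_T$ for Gaussian dynamics with bounded drift, and for dynamics with bounded likelihood ratios. The answer does not depend on the horizon, the dimension, or the strength of the interaction. We then prove, for the same two classes, that this number is the critical exponent in an inequality between probabilities which holds for every $N$ and every Borel event. Such an inequality cannot be read off from an LDP, since the event may depend on $N$ and may have probability of order one. Section 3 describes the related results and the techniques that we borrow.

**Notation.** For a Polish space $\mathsf E$, the set $\mathcal P(\mathsf E)$ of probability measures carries the weak topology. We write $\mu(g)=\int g\,d\mu$ and $\operatorname{osc}g=\sup g-\inf g$, and $R(\cdot|\cdot)$ is relative entropy. The *rows* of a kernel $\kappa$ are the measures $\kappa(\cdot|z)$. We write $\kappa(g)$ for the function $z\mapsto\int g\,d\kappa(\cdot|z)$, and $\gamma\kappa=\int\kappa(\cdot|z)\gamma(dz)$. Throughout, $Z$ is a standard normal variable.

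## 2. Game Model

We use the model of [1]. The state space $\mathsf X$ and the action space $\mathsf A$ are Polish, and $\mathsf E=\mathsf X\times\mathsf A$. Initial states are i.i.d. with law $\mu(0)$. An agent with state $x$ and action $a$ at time $t$ draws its next state from a Borel kernel $p_t^\mu(\cdot|x,a)$, where $\mu$ is the current empirical measure of states.

All agents use a Borel Markov policy $\pi=(\pi_t)$. In the application, $\pi$ belongs to a *mean-field equilibrium*: it is optimal against a deterministic flow of state distributions, and it generates that flow. Our lower bounds hold for any $\pi$.

Put $\nu(0)=\mu(0)\otimes\pi_0$. For $\nu\in\mathcal P(\mathsf E)$ with state marginal $\nu_{\mathsf X}$, let
$$\kappa_t^\nu(dx',da'|x,a)=p_t^{\nu_{\mathsf X}}(dx'|x,a)\,\pi_{t+1}(da'|x'),\qquad \Gamma_t(\nu)=\nu\kappa_t^\nu .$$
Both particle systems start from $\nu(0)^{\otimes N}$. Given state-action pairs $z_1,\dots,z_N$ with empirical measure $\nu$ at time $t$, the next configuration has law
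$$\bigotimes_{i=1}^N\kappa_t^\nu(\cdot|z_i)\quad\text{(game)},\qquad\qquad \Gamma_t(\nu)^{\otimes N}\quad\text{(resampled system)}.\tag{1}$$
For a finite horizon $T$, let $b^N$ and $\hat b^N$ be the respective flows of empirical measures. They take values in $\mathcal P(\mathsf E)^{T+1}$. For $\gamma=(\gamma_0,\dots,\gamma_T)$, define
$$J_T(\gamma)=\inf\Big\{R\big(\Lambda\,\big|\,\nu(0)\otimes\kappa_0^{\gamma_0}\otimes\dots\otimes\kappa_{T-1}^{\gamma_{T-1}}\big):\Lambda\in\mathcal P(\mathsf E^{T+1})\text{ has marginals }\gamma_0,\dots,\gamma_T\Big\},$$
$$V_T(\gamma)=R(\gamma_0|\nu(0))+\sum_{t=0}^{T-1}R(\gamma_{t+1}|\Gamma_t(\gamma_t)).$$
These are the rate functions of $b^N$ and $\hat b^N$ under the hypotheses of [1] and [2], respectively. We need only the following hypothesis.

**Assumption 1.** For some $D\in(0,\infty)$, one of the following holds for all $t$, all $\mu\in\mathcal P(\mathsf X)$, and all $z,z'\in\mathsf E$.

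- **(G)** $\mathsf X=\mathbb R^d$, $p_t^\mu(\cdot|z)=\mathcal N(f_t(z,\mu),I)$, and $|f_t(z,\mu)-f_t(z',\mu)|\le D$.
- **(B)** The measures $p_t^\mu(\cdot|z)$ and $p_t^\mu(\cdot|z')$ are equivalent, and their log-likelihood ratio has a version with oscillation at most $D$.

Only rows with the same $\mu$ are compared, so the dependence on $\mu$ is merely measurable. Case (B) includes a bounded drift with additive Laplace, logistic, or Student noise. We set
$$C_*=\frac{e^{D^2/8}}{E[\operatorname{sech}(DZ/2)]}\quad\text{in case (G)},\qquad\qquad C_*=\cosh^2(D/4)\quad\text{in case (B)}.$$

### 2.1. Main Result

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) For every $T$, we have $V_T\le J_T\le C_*V_T$.*

*(b) For every $C>C_*$, there is $K<\infty$, depending only on $C$ and $D$, such that*
$$\mathbb P\{b^N\in A\}\ \ge\ K^{-T}\,\mathbb P\{\hat b^N\in A\}^{C}$$
*for all $N$, all $T$, and all Borel sets $A\subset\mathcal P(\mathsf E)^{T+1}$.*

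The first inequality in (a) is [1, Proposition 1]. It is an equality whenever $\gamma_{t+1}=\Gamma_t(\gamma_t)$ for all $t$. The next theorem shows that $C_*$ is optimal as well.

**Theorem 2.** *Fix $D>0$ and either case of Assumption 1. There is a mean-field game with $\mathsf X=\mathbb R$ and $\mathsf A=[-1,1]$ that satisfies this case, and whose dynamics and equilibrium policy satisfy the continuity assumption of [1], with the following property. For every $C\in[1,C_*)$, there is a Borel set $A\subset\mathcal P(\mathsf E)^2$, depending only on the state marginal at time 1, such that*
$$\inf_AJ_1>C\inf_AV_1,$$
*and $\mathbb P\{b^N\in A\}/\mathbb P\{\hat b^N\in A\}^C\to0$ exponentially fast along even $N$.*

Let us look at the size of the constant. In case (G), $C_*=1+D^2/4+O(D^4)$ as $D\to0$, so the explicit function $V_T$ approximates $J_T$ with a small relative error, uniformly over flows and horizons. As $D\to\infty$, we have $C_*\sim De^{D^2/8}/\sqrt{2\pi}$. By Theorem 2, no single constant therefore works for all the games covered by [1]. For a finite-state game whose transition probabilities are all at least $\varepsilon<1/2$, case (B) gives $J_T\le V_T/(4\varepsilon(1-\varepsilon))$.

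## 3. Comparison with Prior Literature

Taking infima in Theorem 1(a) compares the contractions of $J_T$ and $V_T$ to a single time, and Theorem 2 shows that $C_*$ remains optimal there. Proposition 2 of [1] is stated with a sup-inf expression from [3], which is a minorant of the contraction of $V_T$. Our upper bound concerns the contraction.

After a random relabelling, the first law in (1) is a *permutation mixture*, and the second is its i.i.d. counterpart. Han and Niles-Weed [5, 6] write the likelihood ratio of these laws as a permanent and bound its second moment uniformly in $N$. This gives upper bounds on probabilities in the game. Theorem 1(b) goes in the opposite direction and requires negative moments. Remark 1 below identifies the critical order.

One step of $J_T$ is an entropic optimal transport problem. In case (G), the stability theorem of Chiarini, Conforti, Greco, and Tamanini [7, Theorem 1.1] gives a bound of type (a), with a constant expressed through the Talagrand constant of a Gaussian mixture. To our knowledge, neither the optimal constants nor the finite-population bound was known.

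Our one-step inequality is a form of reverse hypercontractivity [8], whose entropy formulation appears in [9]. The reduction to two rows follows the corresponding result for data processing constants [10]. Case (B) uses Birkhoff's contraction coefficient [11], which was related to matrix norms and log-Sobolev constants in [12]. Case (G) uses a two-point maximum principle as in [13], the analytic counterpart of the reflection coupling in [14].

For finite $N$, we bound a permanent by matrix scaling [16, 17] and the van der Waerden inequality [15]. We then control the scaling factors with the regret bound of Zinkevich [18]. The idea of deriving tail estimates from regret bounds is developed in [19].

## 4. Proof of the Lower Bound

We first prove a one-step inequality and deduce Theorem 1(a). Section 4.1 passes to finite populations, and Section 4.2 proves Theorem 2.

Put $\eta=1-1/C_*$ and $\alpha=1/\eta$, so that $\alpha$ and $C_*$ are conjugate exponents. For equivalent probability measures $P,Q$, write
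$$\ell=\log\frac{dP}{dQ},\qquad\tau=\tanh(\ell/2),\qquad\rho_\theta=\theta P+(1-\theta)Q.$$
The densities of $P$ and $Q$ with respect to $\rho_{1/2}$ are $1+\tau$ and $1-\tau$. Hence
$$\rho_{1/2}(\tau)=0,\qquad P(\tau)=-Q(\tau)=\rho_{1/2}(\tau^2).\tag{2}$$
For $P,Q=\mathcal N(\pm D/2,1)$, we have $\tau(x)=\tanh(Dx/2)$, and $\rho_{1/2}$ has density $e^{-D^2/8}\cosh(Dx/2)$ with respect to $\mathcal N(0,1)$. Thus $1-\rho_{1/2}(\tau^2)=e^{-D^2/8}E[\operatorname{sech}(DZ/2)]$. It follows that
$$\eta=E\tanh\Big(\frac{D^2}4+\frac{DZ}2\Big)\quad\text{in case (G)},\qquad\eta=\tanh^2(D/4)\quad\text{in case (B)}.\tag{3}$$

We need two standard inequalities. The logistic function $\sigma(u)=(1+e^{-u})^{-1}$ satisfies
$$|\sigma(u)-\sigma(u')|=\frac{\sinh(|u-u'|/2)}{\cosh((u+u')/2)+\cosh((u-u')/2)}\le\tanh\frac{|u-u'|}4.\tag{4}$$
If $\operatorname{osc}\ell\le\Delta$ and $F$ is bounded, Birkhoff's inequality states that
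$$|\log P(e^F)-\log Q(e^F)|\le\tanh(\Delta/4)\operatorname{osc}F.\tag{5}$$
To see this, let $P^s$ and $Q^s$ be the probability measures proportional to $e^{sF}P$ and $e^{sF}Q$. Their log-likelihood ratio also has oscillation at most $\Delta$, so the log-odds that they assign to a set differ by at most $\Delta$. By (4), their total variation distance is at most $\tanh(\Delta/4)$. Integrating $P^s(F)-Q^s(F)$ over $s\in[0,1]$ gives (5).

In case (G), the following lemma takes the place of (5).

**Lemma 1.** *Let $\omega:\mathbb R\to\mathbb R$ be bounded, continuous, and odd. Let $F:\mathbb R\to\mathbb R$ be bounded and Lipschitz, with $|F(x)-F(y)|\le\omega(|x-y|)$. Then*
$$\big|\log Ee^{F(x+Z)}-\log Ee^{F(y+Z)}\big|\le E\,\omega(|x-y|+2Z).$$

*Proof.* The functions $U(s,x)=\log Ee^{F(x+\sqrt sZ)}$ and $\Omega(s,r)=E\omega(r+2\sqrt sZ)$ solve
$$U_s=\tfrac12U_{xx}+\tfrac12U_x^2,\qquad\Omega_s=2\Omega_{rr}.$$
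For either sign, the function $G=\pm(U(s,x)-U(s,y))-\Omega(s,x-y)$ therefore solves
$$G_s=\tfrac12(\partial_x-\partial_y)^2G+\tfrac12\big(U_x(s,x)+U_x(s,y)\big)(\partial_x+\partial_y)G.$$
This is a linear degenerate parabolic equation with bounded coefficients. On the half-plane $x\ge y$, the function $G$ is bounded and is nonpositive at $s=0$. It vanishes on $x=y$ because $\omega$ is odd.

For large $c$ and any $\varepsilon>0$, the function $G-\varepsilon e^{cs}(1+x^2+y^2)$ is a strict subsolution that tends to $-\infty$ at spatial infinity. It cannot have a positive maximum on $\{0\le s\le1,\ x\ge y\}$. Letting $\varepsilon\to0$ gives $G\le0$ at $s=1$. ∎

Assumption 1 is in force from now on. Appending an action drawn from $\pi_{t+1}$ does not change likelihood ratios, so two rows of $\kappa_t^\nu$ have the same likelihood ratio as the corresponding rows of $p_t^{\nu_{\mathsf X}}$.

**Lemma 2.** *Let $P,Q$ be two rows of $\kappa_t^\nu$, and let $\theta,\theta'\in(0,1)$. Put*
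$$r=\frac{d\rho_\theta}{d\rho_{\theta'}},\qquad\lambda=\frac{\theta(1-\theta')}{\theta'(1-\theta)},\qquad\xi=\frac{P(r^\alpha)}{Q(r^\alpha)}.$$
*Then $|\log\xi|\le|\log\lambda|$.*

*Proof.* Write $\theta=\sigma(u)$ and $\theta'=\sigma(u')$, so that $u-u'=\log\lambda$. Then
$$\log r=\log\frac{1-\theta}{1-\theta'}+\int_{u'}^u\sigma(\ell+s)\,ds.$$
By (4), changing $\ell$ by $\delta\ge0$ changes $\alpha\log r$ by at most $\alpha|\log\lambda|\tanh(\delta/4)$.

In case (B), this and (5) give $|\log\xi|\le\alpha|\log\lambda|\tanh^2(D/4)=|\log\lambda|$.

In case (G), let $\delta\le D$ be the distance between the two means. We may assume $\delta>0$. Then $\ell=\delta Y$, where $Y\sim\mathcal N(\delta/2,1)$ under $P$ and $Y\sim\mathcal N(-\delta/2,1)$ under $Q$. As a function of $Y$, $\alpha\log r$ satisfies the hypothesis of Lemma 1 with $\omega(s)=\alpha|\log\lambda|\tanh(Ds/4)$. By (3),
$$|\log\xi|\le\alpha|\log\lambda|\,E\tanh\frac{D(\delta+2Z)}4\le|\log\lambda|.\qquad∎$$

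**Proposition 1.** *Let $\kappa=\kappa_t^\nu$. For every $\gamma\in\mathcal P(\mathsf E)$ and every Borel function $h$ bounded away from $0$ and $\infty$,*
$$C_*\log\gamma\kappa(h)\le\int\log\kappa(h^{C_*})\,d\gamma.\tag{6}$$

*Proof.* First let $\gamma$ put masses $\theta$ and $1-\theta$ on two points with rows $P$ and $Q$. By continuity, we may take $\theta\in(0,1)$. With the notation of Lemma 2, define
$$d(\theta')=\theta\log\frac\theta{\theta'}+(1-\theta)\log\frac{1-\theta}{1-\theta'},\qquad G(\theta')=d(\theta')-\frac{\log\rho_{\theta'}(r^\alpha)}{\alpha-1}.$$
The derivative of $\rho_{\theta'}(r^\alpha)$ in $\theta'$ is $(1-\alpha)(P(r^\alpha)-Q(r^\alpha))$. Hence
$$G'(\theta')=\psi(\xi)-\psi(\lambda),\qquad\text{where }\psi(x)=\frac{x-1}{\theta'x+1-\theta'}.$$
The function $\psi$ is increasing on $(0,\infty)$. Lemma 2 gives $\xi\le\lambda$ when $\theta'<\theta$, and $\xi\ge\lambda$ when $\theta'>\theta$. Thus $G\ge G(\theta)=0$. By Hölder's inequality,
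$$C_*\log\rho_\theta(h)\le\frac{\log\rho_{\theta'}(r^\alpha)}{\alpha-1}+\log\rho_{\theta'}(h^{C_*})\le d(\theta')+\log\rho_{\theta'}(h^{C_*}).$$
Choose $\theta'$ so that $\theta'P(h^{C_*})/\theta=(1-\theta')Q(h^{C_*})/(1-\theta)$. The right side becomes $\theta\log P(h^{C_*})+(1-\theta)\log Q(h^{C_*})$, which proves (6) for such $\gamma$.

For general $\gamma$, consider the bounded map $(\log\kappa(h^{C_*}),\kappa(h))$ from $\mathsf E$ to $\mathbb R^2$. Its mean under $\gamma$ lies in the convex hull of its range, and hence in a possibly degenerate triangle with vertices in the range. Decrease the first coordinate until an edge is reached. This gives a measure on at most two points for which the left side of (6) is unchanged and the right side is no larger. ∎

*Proof of Theorem 1(a).* Fix $t$ and write $\kappa=\kappa_t^{\gamma_t}$. Let $I(\zeta)$ be the infimum of $R(\Lambda|\gamma_t\otimes\kappa)$ over all couplings $\Lambda$ of $\gamma_t$ and $\zeta$. The function $I$ is convex. Its sublevel sets are continuous images of compact sets, so it is lower semicontinuous. By the chain rule and the Gibbs variational formula, its convex conjugate at $g\in C_b(\mathsf E)$ is $\int\log\kappa(e^g)\,d\gamma_t$.

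The Fenchel–Moreau theorem, (6), and the Donsker–Varadhan formula now give
$$I(\zeta)=\sup_g\Big\{\zeta(g)-\int\log\kappa(e^g)\,d\gamma_t\Big\}\le\sup_g\big\{\zeta(g)-C_*\log\gamma_t\kappa(e^{g/C_*})\big\}=C_*R(\zeta|\Gamma_t(\gamma_t)).$$

For each $t$, choose a coupling $\gamma_t\otimes q_t$ that attains $I(\gamma_{t+1})$. The Markov law $\gamma_0\otimes q_0\otimes\dots\otimes q_{T-1}$ has marginals $\gamma_0,\dots,\gamma_T$. By the chain rule,
$$J_T(\gamma)\le R(\gamma_0|\nu(0))+C_*\sum_{t<T}R(\gamma_{t+1}|\Gamma_t(\gamma_t))\le C_*V_T(\gamma).$$
The inequality $V_T\le J_T$ follows by applying the chain rule to any admissible $\Lambda$ and using the joint convexity of $R$ in each term. ∎

### 4.1. Finite Populations

The next proposition turns (6) into a comparison of the two laws in (1).

**Proposition 2.** *Let $P_1,\dots,P_N$ be equivalent probability measures on $\mathsf E$, with average $\bar P$ and densities $k_i=dP_i/d\bar P$. Suppose that $\bar P(k_i^r)\le B_r<\infty$ for all $i$ and all $r\in\mathbb R$. Suppose also that, for some $C_*>1$,*
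$$C_*\log\bar P(h)\le\frac1N\sum_i\log P_i(h^{C_*})\tag{7}$$
*for all Borel $h$ bounded away from $0$ and $\infty$. Then, for every $C>C_*$, there is $K$, depending only on $C$, $C_*$, and $(B_r)$, such that every symmetric Borel function $H\ge0$ on $\mathsf E^N$ satisfies*
$$\big(\bar P^{\otimes N}(H)\big)^C\le K\,(P_1\otimes\dots\otimes P_N)(H^C).$$

*Proof.* Let $Y,Y_1,\dots,Y_N$ be i.i.d. with law $\bar P$. In expectations, functions on $\mathsf E$ are evaluated at $Y$, and functions on $\mathsf E^N$ at $(Y_1,\dots,Y_N)$. Write $\mathbf P=P_1\otimes\dots\otimes P_N$.

For $\varphi\in\mathbb R^N$, put $\langle\varphi\rangle=N^{-1}\sum_i\varphi_i$ and $\|\varphi\|^2=\langle\varphi^2\rangle$. Operations on vectors are coordinatewise, and gradients and projections refer to this norm. We choose positive versions of the densities with $\langle k(y)\rangle=1$ for all $y$. Implied constants depend only on $C$, $C_*$, $(B_r)$, and the exponents under consideration.

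Hölder's inequality gives $(EH)^C\le B_{-1/(C-1)}^{N(C-1)}\,\mathbf P(H^C)$. We may therefore assume that $N$ is large.

*Step 1: truncation.* Let $M=N^{1/100}$. Let $\tilde k_i$ be $k_i$ clipped to $[M^{-1/2},M^{1/2}]$, and put $v=\tilde k/\langle\tilde k\rangle$. Then
$$\langle v\rangle=1,\qquad0<v_i\le M,\qquad v_i/v_l\le M.$$
We also have
$$|\tilde k_i-k_i|\le k_i1_{\{k_i>\sqrt M\}}+1_{\{k_i<1/\sqrt M\}},\qquad|v_i-\tilde k_i|\le M\langle|\tilde k-k|\rangle.$$
By the moment bounds and Markov's inequality,
$$E|v_i-k_i|=O(N^{-r})\quad\text{for every }r>0.\tag{8}$$

For $q>1$, the mean value theorem gives
$$E[v_i^qk_i^{1-q}]\le Ev_i+(q-1)M^qE[k_i^{-q}(v_i-k_i)^+]=1+O(1/N).$$
The last equality uses (8), the Cauchy–Schwarz inequality, and $((v_i-k_i)^+)^2\le M|v_i-k_i|$.

Let $L=\operatorname{per}(v_i(Y_j))_{i,j}/N!$. Fix $C_1\in(C_*,C)$, and let $q$ be conjugate to $C/C_1$. By the symmetry of $H$ and Hölder's inequality,
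$$E[LH^{C_1}]=E\Big[H^{C_1}\prod_iv_i(Y_i)\Big]\le\mathbf P(H^C)^{C_1/C}\prod_iE[v_i^qk_i^{1-q}]^{1/q}=O(1)\,\mathbf P(H^C)^{C_1/C}.$$
With $s=1/(C_1-1)$, we also have $(EH)^{C_1}\le E[LH^{C_1}]\,(EL^{-s})^{C_1-1}$. It remains to prove that
$$EL^{-s}=O(1),\qquad\text{where }s<s_*:=\frac1{C_*-1}.\tag{9}$$

*Step 2: matrix scaling.* Define
$$g(\varphi,y)=\langle\varphi\rangle-\log\langle e^\varphi v(y)\rangle,\qquad\Phi(\varphi)_i=-\log\frac1N\sum_j\frac{v_i(Y_j)}{\langle e^\varphi v(Y_j)\rangle}.$$
The function $g(\cdot,y)$ is concave and vanishes at $0$. Its gradient is $1-e^\varphi v(y)/\langle e^\varphi v(y)\rangle$, so
$$\|\nabla g(\varphi,y)\|^2\le e^{2\operatorname{osc}\varphi}\langle v(y)^2\rangle.$$
Since $v_i/v_l\le M$, we have $\operatorname{osc}\Phi(\varphi)\le\log M$.

The map $\Phi$ contracts oscillations. Indeed, $\Phi(\varphi)_i-\Phi(\varphi')_i=\log w^i(e^F)$, where $w^i$ is the probability on $\{1,\dots,N\}$ with weights proportional to $v_i(Y_j)/\langle e^\varphi v(Y_j)\rangle$, and
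$$F_j=\log\langle e^\varphi v(Y_j)\rangle-\log\langle e^{\varphi'}v(Y_j)\rangle.$$
Here $\operatorname{osc}F\le\operatorname{osc}(\varphi-\varphi')$ and $\operatorname{osc}\log(dw^i/dw^l)\le2\log M$. By (5), the contraction factor is at most $(M-1)/(M+1)$.

Thus $\Phi$ has a fixed point $\varphi^*$ modulo constants. We normalize it by $\langle\varphi^*\rangle=0$. It satisfies
$$\operatorname{osc}\varphi^*\le\min\{\log M,\ M\operatorname{osc}\Phi(0)\}.\tag{10}$$
The matrix with entries $e^{\varphi_i^*}v_i(Y_j)/(N\langle e^{\varphi^*}v(Y_j)\rangle)$ has column sums one and equal row sums, so it is doubly stochastic. In particular, $\sum_j\nabla g(\varphi^*,Y_j)=0$. By the theorem of Egorychev and Falikman [15], every doubly stochastic $N\times N$ matrix has permanent at least $N!/N^N$. Hence
$$L\ge e^{-W},\qquad\text{where }W=\sum_jg(\varphi^*,Y_j).$$

*Step 3: a fixed vector $\varphi$.* Let $\langle\varphi\rangle=0$ and $h=\langle e^\varphi k\rangle^{-s_*}$. Then $\langle e^\varphi k\rangle h^{C_*}=h$. By (7) and Jensen's inequality,
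$$C_*\log\bar P(h)\le\frac1N\sum_i\log\big(e^{\varphi_i}P_i(h^{C_*})\big)\le\log\bar P(h).$$
So $\bar P(h)\le1$. If also $\operatorname{osc}\varphi\le\log M$, the entries of $e^\varphi$ lie in $[1/M,M]$. Replacing $k$ by $v$ then changes $h$ by at most $s_*M^{s_*+2}\langle|v-k|\rangle$. By (8), uniformly over such $\varphi$,
$$Ee^{s_*g(\varphi,Y)}\le1+O(1/N).\tag{11}$$

*Step 4: the random vector $\varphi^*$.* Since $\varphi^*$ depends on the whole sample, we compare it with a predictable sequence. Fix $u>0$ and $0<\Delta\le\log M$, and let
$$\mathcal D=\{\varphi:\langle\varphi\rangle=0,\ \operatorname{osc}\varphi\le\Delta\}.$$
Put $\varphi^1=0$ and $\nabla_j=\nabla g(\varphi^j,Y_j)$, and let $\varphi^{j+1}$ be the projection of $\varphi^j+\nabla_j/u$ onto the closed convex set $\mathcal D$. For $\varphi\in\mathcal D$, concavity and the projection inequality give
$$g(\varphi,Y_j)-g(\varphi^j,Y_j)\le\langle\nabla_j(\varphi-\varphi^j)\rangle\le\frac u2\big(\|\varphi^j-\varphi\|^2-\|\varphi^{j+1}-\varphi\|^2\big)+\frac{\|\nabla_j\|^2}{2u}.$$
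Define $S_{\Delta,u}=\sum_jg(\varphi^j,Y_j)$ and $X=N^{-1}\sum_j\langle v(Y_j)^2\rangle$. Summing over $j$, we obtain
$$W\le S_{\Delta,u}+\frac u2\|\varphi^*\|^2+\frac{e^{2\Delta}N}{2u}X\qquad\text{on }\{\operatorname{osc}\varphi^*\le\Delta\}.\tag{12}$$
The vector $\varphi^j$ depends only on $Y_1,\dots,Y_{j-1}$. Successive conditioning and (11) give, uniformly in $\Delta$ and $u$,
$$Ee^{s_*S_{\Delta,u}}=O(1).\tag{13}$$

*Step 5: atypical samples.* By (8) and the Cauchy–Schwarz inequality,
$$E|v_iv_l-k_ik_l|\le M\,E|v_l-k_l|+(E|v_i-k_i|)^{1/2}\big(E[k_l^2(M+k_i)]\big)^{1/2}=o(1).\tag{14}$$
Moreover, $E[k_ik_l]\ge1/E[(k_ik_l)^{-1}]\ge1/B_{-2}$. Put $c_0=1/(2B_{-2})$, and let $\mathcal G$ be the event that, for all $i$ and $l$,
$$\Big|\frac1N\sum_jv_i(Y_j)-1\Big|\le\frac1{4M},\qquad\frac1N\sum_jv_i(Y_j)v_l(Y_j)\ge c_0.$$
By Hoeffding's inequality and a union bound, $\mathbb P(\mathcal G^c)\le3N^2e^{-cN/M^4}$ for some $c>0$ depending only on $c_0$. This is at most $e^{-N^{0.9}}$ for large $N$.

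Take $\Delta=\log M$ and $u=\sqrt N$. By (10), inequality (12) holds for every sample. Since $X\le M$ and $\|\varphi^*\|\le\log M$, it gives $W\le S_{\Delta,u}+N^{0.53}$. By Hölder's inequality and (13),
$$E[e^{sW};\mathcal G^c]\le O(1)\,e^{sN^{0.53}}\,\mathbb P(\mathcal G^c)^{1-s/s_*}=o(1).$$

*Step 6: typical samples.* On $\mathcal G$, we have $\operatorname{osc}\Phi(0)\le1/M$, so $\operatorname{osc}\varphi^*\le1$ by (10). Let $G(x)=\sum_jg(x\varphi^*,Y_j)$ for $x\in[0,1]$. The $j$th term of $-G''(x)$ is the variance of $\varphi^*$ under the weights
$$\frac{e^{x\varphi_i^*}v_i(Y_j)}{N\langle e^{x\varphi^*}v(Y_j)\rangle}\ge\frac{v_i(Y_j)}{eN}.$$
Consequently,
$$-G''(x)\ge\frac1{2e^2N^2}\sum_{i,l}(\varphi_i^*-\varphi_l^*)^2\sum_jv_i(Y_j)v_l(Y_j)\ge\frac{c_0N}{e^2}\|\varphi^*\|^2.$$
Since $G(0)=0$ and $G'(1)=0$, we get $W=G(1)\ge c_0N\|\varphi^*\|^2/(2e^2)$.

Choose $\delta\in(0,1)$ with $s/(1-\delta)<s_*$. Apply (12) with $\Delta=1$ and $u=\delta c_0N/e^2$. Its middle term is at most $\delta W$, so on $\mathcal G$,
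$$(1-\delta)W\le S_{1,u}+\frac{e^4}{2\delta c_0}X.$$
The variable $X$ is a sum of independent variables with values in $[0,1]$, and $EX\le B_2+o(1)$ by (14). Hence $Ee^{rX}\le\exp((e^r-1)EX)=O(1)$ for each fixed $r>0$. Hölder's inequality and (13) give $E[e^{sW};\mathcal G]=O(1)$. Together with Steps 2 and 5, this proves (9). ∎

*Proof of Theorem 1(b).* Fix a configuration $z_1,\dots,z_N$ with empirical measure $\nu$, and let $P_i=\kappa_t^\nu(\cdot|z_i)$. Proposition 1 with $\gamma=\nu$ gives (7). For $r\in[0,1]$, we have $\bar P(k_i^r)\le1$. For other $r$, the convexity of $x\mapsto x^{1-r}$ gives
$$\bar P(k_i^r)\le\max_l\int\Big(\frac{dP_i}{dP_l}\Big)^rdP_l.$$
This is at most $e^{r(r-1)D^2/2}$ in case (G), and at most $e^{|r|D}$ in case (B). So Proposition 2 applies with one constant $K=K(C,D)$ at all times and configurations.

Both flows are Markov chains with the same initial law. Let $H_t$ and $\hat H_t$ be the conditional probabilities of $A$ in the two systems, as functions of the flow up to time $t$. Then $H_T=\hat H_T=1_A$. For a fixed past, $\hat H_{t+1}$ is a symmetric function of the next configuration. Proposition 2 and backward induction therefore give $\hat H_t^C\le K^{T-t}H_t$. Integrating at $t=0$ and using Jensen's inequality completes the proof. ∎

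### 4.2. Extremal Game Model

We now prove Theorem 2. The idea is to use the interaction to cancel the effect of the initial fluctuation, which the two systems share.

In case (G), let $q_\theta=\mathcal N(\theta,1)$. In case (B), let $q_\theta$ have density $\sigma(\theta)$ on $(0,1)$ and $\sigma(-\theta)$ on $(-1,0)$. In the latter case, $\log(dq_\theta/dq_{\theta'})$ has oscillation $|\theta-\theta'|$.

Take $P=q_{D/2}$ and $Q=q_{-D/2}$. Then $\tau(x)=\tanh(Dx/2)$ in case (G), and $\tau(x)=\tanh(D/4)\operatorname{sgn}x$ in case (B). By (2) and (3),
$$P(\tau)=-Q(\tau)=\rho_{1/2}(\tau^2)=\eta.$$
The function $\theta\mapsto q_\theta(\tau)$ is smooth and odd, with positive derivative. Let $c>0$ be its derivative at $\pm D/2$.

Let $\chi(x)=\max(-1,\min(x,1))$. Define the game by
$$\mu(0)=\tfrac12(\delta_{-1}+\delta_1),\qquad p_t^\mu(\cdot|x,a)=q_{Da/2-\eta\mu(\chi)/c},$$
with discounted cost $E\sum_t2^{-t}(a(t)-\chi(x(t)))^2$. The equilibrium policy is $a=\chi(x)$, and it is unique up to null sets. The chosen case of Assumption 1 holds because $a\in[-1,1]$.

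The assumption of [1] requires the next state and the action to be continuous functions of the other variables for each fixed value of the noise. It holds here because $\chi$ is bounded and continuous, and the quantiles of $q_\theta$ are continuous in $\theta$.

*Proof of Theorem 2.* Every $\gamma_0\ll\nu(0)$ puts masses $(1\pm m)/2$ on the points $\pm(1,1)$, for some $m\in[-1,1]$. Define the smooth function
$$\Psi(m,u)=\int\log\kappa_0^{\gamma_0}(e^{u\tau})\,d\gamma_0=\sum_\pm\frac{1\pm m}2\log q_{\pm D/2-\eta m/c}(e^{u\tau}).$$
We have $\Psi(m,0)=0$ and $\partial_u^2\Psi(0,0)=\eta(1-\eta)$. By the choice of $c$,
$$\partial_u\Psi(m,0)=\eta m-c\cdot\eta m/c+O(m^2)=O(m^2).$$
Taylor's formula gives $\Psi(m,u)=\frac12\eta(1-\eta)u^2+O(um^2+u^2|m|+u^3)$ for $u\in[0,1]$. Since $2u^2|m|\le um^2+u^3$, it follows that
$$\Psi(m,u)\le\tfrac12\eta(1-\eta)u^2+\tfrac14m^2+O(u^3)\tag{15}$$
for small $u>0$, uniformly in $m\in[-1,1]$.

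Let $A=\{(\gamma_0,\gamma_1):\gamma_{1,\mathsf X}(\tau)\ge\varepsilon\}$ with $\varepsilon>0$ small, and take $u=\varepsilon/(\eta(1-\eta))$. If $\gamma\in A$ and $J_1(\gamma)<\infty$, the chain rule, Pinsker's inequality, and the Gibbs variational formula give $J_1(\gamma)\ge m^2/2+u\varepsilon-\Psi(m,u)$. By (15),
$$\inf_AJ_1\ge C_*\frac{\varepsilon^2}{2\eta}-O(\varepsilon^3).\tag{16}$$
The initial empirical mean $m^N$ is an average of independent signs, so
$$Ee^{N(m^N)^2/4}=Ee^{Z\sqrt{N/2}\,m^N}\le Ee^{Z^2/4}=\sqrt2,$$
where $Z$ is independent of $m^N$. Chernoff's bound and (15) give
$$\mathbb P\{b^N\in A\}\le e^{-Nu\varepsilon}Ee^{N\Psi(m^N,u)}\le\sqrt2\exp\Big(-N\Big[C_*\frac{\varepsilon^2}{2\eta}-O(\varepsilon^3)\Big]\Big).\tag{17}$$

For the resampled system, take $\gamma_0=\nu(0)$ and $d\gamma_1=(1+\varepsilon\tau/\eta)\,d\Gamma_0(\nu(0))$. This flow belongs to $A$, and
$$V_1(\gamma_0,\gamma_1)=\frac{\varepsilon^2}{2\eta}+O(\varepsilon^3).\tag{18}$$
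For even $N$, the event $m^N=0$ has probability at least $1/(N+1)$. Given this event, the resampled states at time 1 are i.i.d. with law $\rho_{1/2}$, under which $\tau$ has mean zero and variance $\eta$. By Cramér's theorem,
$$\liminf_{N\to\infty,\ N\text{ even}}\frac1N\log\mathbb P\{\hat b^N\in A\}\ge-\frac{\varepsilon^2}{2\eta}-O(\varepsilon^3).\tag{19}$$
For $C<C_*$ and sufficiently small $\varepsilon$, the two assertions follow from (16)–(19). ∎

**Remark 1.** Let $P_1,\dots,P_N$ be rows of one kernel satisfying Assumption 1, and let $\mathbf P^{\rm sym}$ be their permutation mixture. For $1<\beta<1/\eta$, apply Proposition 2 with $C=\beta/(\beta-1)$ and $H=(d\bar P^{\otimes N}/d\mathbf P^{\rm sym})^{\beta-1}$. It shows that the Rényi divergence $D_\beta(\bar P^{\otimes N}\|\mathbf P^{\rm sym})$ is at most $\log K$, for every $N$ and every choice of rows. No such uniform bound holds for $\beta>1/\eta$. Otherwise, Hölder's inequality would give Theorem 1(b) with an exponent below $C_*$, contradicting Theorem 2.

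## 5. Conclusion

For Gaussian dynamics with bounded drift, and for dynamics with bounded likelihood ratios, we have found the exact factor by which the rate function of a mean-field game can exceed that of the resampled system. The same factor is the critical exponent in a lower bound that holds for all population sizes and all events of the empirical flow. We have not optimized $K$, and we do not know whether Theorem 1(b) holds at the endpoint $C=C_*$.
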